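\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs,tabularx,graphicx}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\bar{r}}
\newcommand{\Ro}{R_{*}}
\newcommand{\rhoo}{\rho_{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\title{Pool Hopping Can Deter Block Withholding:\\ Optimal Finder-Blind Payouts for a Single Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pool hopping and block withholding are usually treated as two separate flaws of a payout scheme. We show that the first can be used to remove the second. We study one pool whose honest members mine at a constant rate, and a revenue-maximizing adversary with hash fraction $\alpha$. The adversary may combine hopping, withholding, power adjusting and one-block forks in any adaptive way, but does not mine selfishly. We optimize over all finder-blind schemes, which distribute every block reward in full and ignore who found the block. Let $G$ be the gain of the static Fork After Withholding attack. We prove that the smallest achievable gain of the adversary is exactly $G$. We then prove that the infimum of the loss of the honest members is also $G$, and that it is approached by deliberately hoppable schemes under which the adversary's best response wastes no blocks. For a fixed pool size, this loss is of order $\alpha^2$. In contrast, under Pay-Per-Last-N-Shares (PPLNS) with any fixed window, every best response inflicts a loss of order at least $\alpha$, unless the adversary wins all fork races. With the same exception, a fixed unpaid break in every shift already achieves the order $\alpha^2$. For a $5\%$ adversary and a $10\%$ pool, a break of under seven minutes per day limits the members' loss to $0.16\%$ of their income in our examples, against more than $2\%$ under the best reported attack on PPLNS.
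\end{abstract}

\section{Introduction}
Miners of Proof-of-Work blockchains~\cite{nakamoto} join pools to smooth their income. A pool measures work by partial proofs (pPoWs) and earns rewards from full proofs (fPoWs). A block-dependent payout scheme, such as Proportional (PROP), exponential decay (EXP) or PPLNS, divides each reward among the submitted shares~\cite{rosenfeld}.

Two attack families target these schemes. A \emph{pool hopper} mines in the pool only while shares are overvalued, and immunity to hopping has been a basic design goal since the work of Rosenfeld~\cite{rosenfeld}. In \emph{Block Withholding} (BWH), the adversary submits pPoWs but keeps its fPoWs~\cite{courtois,luu,eyal}. Fork After Withholding (FAW)~\cite{faw}, Power Adjusting Withholding (PAW)~\cite{paw} and Temporary PAW (T-PAW)~\cite{tpaw} add forks, changes of the power allocation and timed release. The closest work to ours is by Doger and Ulukus~\cite{source}. They evaluate T-PAW and Power Adjusting Hopping (PAH) under the deployed schemes and find that PPLNS concedes the smallest gain. They leave strategies that combine withholding with hopping as an open problem.

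The principal defenses against withholding go beyond the weighting of shares. Oblivious shares~\cite{rosenfeld} and auditable work~\cite{apow} change the puzzle. A bonus for the finder of a block~\cite{bag,chen} returns part of the solo mining risk to every member; in the static model of~\cite{chen}, a bonus equal to the largest hash fraction suffices. Other work on scheme design addresses the delayed reporting of shares and blocks~\cite{schrijvers,rpplns} or the welfare of honest miners~\cite{fisch}.

Three questions remain. First, comparing a few schemes against a few attacks does not reveal the best scheme against the best attack. Second, the gain of the adversary is a poor measure of the harm to the pool. At one of the optima of~\cite{source} under PPLNS, the adversary raises its income by $0.177\%$ while the honest members lose about $2.3\%$ of theirs (Section~\ref{sec:num}). Third, it is not known how the incentive to hop affects the incentive to withhold.

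We answer these questions for finder-blind schemes in the model of~\cite{source}: one pool with a rational manager, constant honest hashpower, one-block forks and no selfish mining. Within that model the adversary may use any adaptive strategy, and it maximizes its revenue. Let $G$ be its gain under the best static FAW attack. Our contributions are as follows (see also Table~\ref{tab:gap}).
\begin{itemize}
\item We construct \emph{shift schemes}, for which a bound against all adaptive strategies reduces to an inequality in one variable (Theorem~\ref{thm:red}). The simplest one holds every strategy to the gain $G$, and no finder-blind scheme concedes less (Theorems~\ref{thm:lower} and~\ref{thm:flat}).
\item We prove that the infimum of the honest members' loss is exactly $G$, for all parameters (Theorem~\ref{thm:opt}). The schemes that approach it use knowledge of the parameters. They let the adversary earn slightly more than $G$ by hopping, and its best response then wastes no blocks.
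\item We prove that PPLNS misses this optimum by a factor $\Omega(1/\alpha)$, for a fixed pool size and window and provided that the adversary does not win every fork race (Theorem~\ref{thm:pplns}).
\item We give explicit conditions under which a fixed discount on the shares in one part of each shift removes withholding (Theorem~\ref{thm:disc}). Under a further condition, no withholding is an equilibrium among several adversaries (Theorem~\ref{thm:many}).
\end{itemize}

The mechanism rests on two observations. Withholding pays only for a miner with a small stake in the pool, because a large stakeholder bears much of the loss of each block. Moreover, the gain from hopping is linear in $\alpha$, whereas $G$ is quadratic. A very weak incentive to hop therefore outbids withholding, and collecting it requires a stake at which withholding no longer pays. Conceding a rent to prevent a costlier deviation is a familiar idea in economics, as in efficiency wages~\cite{shapiro}. To our knowledge, hopping has not been used for this purpose before.

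\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{|p{1.5cm}|X|X|}
\hline
\textbf{Topic} & \textbf{Prior work~\cite{source}} & \textbf{This paper}\\ \hline
Strategies & T-PAW and PAH, separately & All adaptive combinations\\ \hline
Schemes & PPLNS, PROP, EXP and a reset variant & All finder-blind schemes\\ \hline
Adversary's gain & Smallest under PPLNS among those studied & Minimum is exactly $G$\\ \hline
Members' loss & Not optimized & Infimum is exactly $G$\\ \hline
Hopping & A vulnerability & A deterrent to withholding\\ \hline
\end{tabularx}
\caption{Comparison with the closest prior work.}
\label{tab:gap}
\end{table}

\section{System Model}\label{sec:model}
We use the model of~\cite{source} with a rational pool manager, and replace its parametric attacks by arbitrary strategies. Blocks are found at total rate $1$, and each canonical block pays $1$.

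\emph{Participants:} The adversary, the honest members of the pool and the honest miners outside the pool have hash fractions $\alpha>0$, $\beta>0$ and $\xi=1-\alpha-\beta$. We write $a=\alpha+\beta$ and assume $a<\frac12$. The largest fraction of the pool's work that the adversary can supply is $\rb=\alpha/a$.

\emph{Pool mining:} At time $t$, the adversary uses power $x(t)\in[0,\alpha]$ in the pool and mines solo with the rest. Solo mining extends the public chain, and solo blocks are published at once. Shares are treated as a fluid and measured in \emph{blockwork}, the work that yields one block on average. A pPoW is submitted immediately or never, so the adversary's share rate is some $s(t)\in[0,x(t)]$. The adversary may hold a fPoW and submit it at any time before the next block is found. A new fPoW replaces a held one, which loses nothing since the two have the same parent. Discarding a fPoW means holding it and never releasing it.

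\emph{Forks:} A held fPoW is lost when a solo block or an honest pool block appears. When an outside block appears, the adversary either gives up the fPoW or releases it and starts a \emph{race}. The adversary, the pool and a fraction $\gamma\in[0,1]$ of the outside miners then mine on the released fPoW. The next block found is published and ends the race. Hence the fPoW wins with probability $c=a+\gamma\xi$. We also use
\begin{align}
\sigma=\xi(1-c)=(1-\gamma)\xi^2,\qquad \kappa=1-\xi c=a+\sigma .
\end{align}
\emph{Regular time} is the clock that stops during races.

\emph{Strategies:} A strategy chooses the predictable processes $x,s$ and all release decisions. It may be randomized and may depend on the entire past. BWH, FAW, PAW, T-PAW, PAH and their combinations are strategies in this sense. Selfish mining and mining on top of an unpublished block are not.

\emph{Metrics:} Consider the blocks found by regular time $t$, including those that end races started by then. Let $B_O$ be their number and $B_C$ the number of canonical ones. Let $B_A,B_P,B_R$ be the rewards they pay to the adversary, the honest members and the outside miners. Take all limit points of
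\begin{align}
\frac{1}{\E[B_C]}\big(\E[B_A],\E[B_P],\E[B_R],\E[B_O]\big),\qquad t\to\infty,
\end{align}
over all strategies. An \emph{outcome} $(\rho_A,\rho_P,\rho_R,\delta)$ is a point in the closure of this set. For a stationary attack, these are the usual revenue ratios and the block redundancy ratio. In particular, $\delta=1$ means that no blocks are wasted in the long run.

Because of the difficulty adjustment, long-run income is proportional to the revenue ratio. A \emph{best response} is therefore an outcome that maximizes $\rho_A$; one exists by compactness. We call $\rho_A-\alpha$ the \emph{gain} of the adversary and $\beta-\rho_P$ the \emph{loss} of the honest members.

\subsection{Finder-Blind Payout Schemes}
The \emph{record} consists of the total share rate $\beta+s(\cdot)$ and, for every published block, its publication time, its parent and whether it belongs to the pool. A \emph{finder-blind scheme} uses the record to assign a probability measure $\nu$ on time to each canonical pool block. The weight of each instant is divided in proportion to the share rates at that instant, so the adversary receives the fraction
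\begin{align}
\int \frac{s(v)}{\beta+s(v)}\,\nu(dv).\label{eq:blind}
\end{align}
Such a scheme needs no reserves and no identities. Splitting or merging accounts changes no payment. All four block-dependent schemes of~\cite{source} are finder-blind.

Let $y(u)=\int_0^u(\beta+s(v))\,dv$, and let $k$ be a bounded non-increasing probability density on $[0,\infty)$. The \emph{kernel scheme} $k$ pays a block published at time $u$ with
\begin{align}
\nu(dv)=k\big(y(u)-y(v)\big)\,dy(v),\qquad 0\le v\le u .
\end{align}
The remaining mass tends to zero as $u\to\infty$ and is placed arbitrarily. These are standard hopping-proof schemes~\cite{rosenfeld}. PPLNS with a window of $W$ blockworks is the case where $k$ is uniform on $[0,W]$.

\section{Limits of Finder-Blind Payout Schemes}
The proofs for this section are in Appendix~\ref{app:lower}. Outside miners are known to benefit from T-PAW~\cite{tpaw}. We first quantify this effect for every strategy.

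\begin{lemma}\label{lem:waste}
Under any finder-blind scheme, every outcome satisfies $\sigma(\delta-1)\le\rho_R-\xi\le\xi(\delta-1)$. Hence
\begin{align}
\beta-\rho_P\ \ge\ (\rho_A-\alpha)+\sigma(\delta-1),\label{eq:waste}
\end{align}
with equality for strategies that start a race at every opportunity.
\end{lemma}

Thus the members pay both for the adversary's gain and for the wasted blocks.

Under FAW~\cite{faw}, the adversary keeps $s=x$ constant. Outside races, it releases a fPoW only to start a race, and it does so whenever possible. Its gain at the best $x$ is
\begin{align}
G=\max_{0\le x\le\alpha}\ \frac{x}{1-ax}\Big(\alpha-\frac{\kappa x}{\beta+x}\Big).\label{eq:G}
\end{align}

\begin{theorem}\label{thm:lower}
Under any finder-blind scheme, every best response satisfies $\beta-\rho_P\ge\rho_A-\alpha\ge G$. Moreover,
\begin{align}
\frac{\alpha^2\beta}{4\kappa}\le G\le\alpha\beta\rb ,\label{eq:Gbounds}
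\end{align}
and $G=(1+O(\alpha))\frac{\alpha^2\beta}{4\kappa}$ as $\alpha\to0$ with $\beta,\gamma$ fixed.
\end{theorem}

Under a kernel scheme, the adversary can collect this gain only by wasting many blocks.

\begin{theorem}\label{thm:pplns}
Under a kernel scheme $k$, every outcome satisfies $\rho_A-\alpha\le\alpha(1+k(0))(\delta-1)$. Consequently, every best response has $\delta>1$ and
\begin{align}
\beta-\rho_P\ge G\Big(1+\frac{\sigma}{\alpha(1+k(0))}\Big)\ge\frac{\alpha\beta\sigma}{4\kappa(1+k(0))}.\label{eq:pplns}
\end{align}
For PPLNS, $k(0)=1/W$.
\end{theorem}

For fixed $\beta$, $W$ and $\gamma<1$, the loss under PPLNS is therefore $\Omega(\alpha)$. Theorem~\ref{thm:lower} forces only a loss of order $\alpha^2$. We show next that the bound of Theorem~\ref{thm:lower} is tight.

\section{Shift-Based Payout Schemes}
A \emph{shift scheme} divides regular time into shifts $n=0,1,\dots$ of any fixed length $\tau>0$. At the end of shift $n$, the manager uses the record so far to give the instants of that shift weights $\omega(t)\in[0,1]$ with $\int\omega>0$. The weighted shares form a \emph{table}, which is in force during shift $n+1$. The adversary's \emph{stake} in this table is
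\begin{align}
R_{n+1}=\frac{\int_{\text{shift }n}\omega(t)\,s(t)\,dt}{\int_{\text{shift }n}\omega(t)\,(\beta+s(t))\,dt}\in[0,\rb].
\end{align}
Canonical pool blocks are paid as follows.
\begin{itemize}
\item[(S1)] A block is split in proportion to the table in force when it is published. If several tables have been in force since its parent was published, the manager uses the one with the smallest weighted mean share rate $\int\omega(\beta+s)/\int\omega$.
\item[(S2)] As an exception, a block that ends a race or is published in shift $0$ is split in proportion to the share rates at that instant.
\end{itemize}
Shift schemes are finder-blind. A table with stake $R$ has weighted mean share rate $\beta/(1-R)$, so (S1) selects the smallest stake. Hence waiting never increases the adversary's part of a held fPoW. Grouping shares into shifts already appears among the PPLNS variants of~\cite{rosenfeld}; here shifts are measured in time and paid with a lag.

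\subsection{Reduction to One Variable}
Let $\bar x_n$ be the mean of $x(t)$ over shift $n$. A non-decreasing function $\psi:[0,\rb]\to[0,\infty)$ is a \emph{cost function} of the scheme if $\bar x_n\ge\psi(R_{n+1})$ under every strategy. Fix a revenue level $\rho=\alpha+\Gamma$ with $0\le\Gamma\le\beta$, and a penalty $\mu$ with $0\le\mu\le\xi(1-\rb)$. Define
\begin{align}
m(R)&=\max\big\{R-\rho,\ \mu+\xi(cR-\Gamma)^+\big\},\label{eq:m}\\
g(R)&=1-\rho-m(R),\\
\Phi(R)&=-\Gamma+\beta R-g(R)\,\psi(R).\label{eq:Phi}
\end{align}
The two terms in \eqref{eq:m} are the values of submitting and of holding a fPoW at stake $R$.

\begin{theorem}\label{thm:red}
If a shift scheme has a cost function for which $\Phi\le0$ on $[0,\rb]$, then every outcome satisfies
\begin{align}
\rho_A+\mu(\delta-1)\le\rho .\label{eq:red}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:red}. Its main step is that pool mining in one shift buys the stake of the next, at a price $g$ that falls with the current stake. By the rearrangement inequality, varying the stake cannot lower the total cost of a given collection of stakes.

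The \emph{flat scheme} is the shift scheme with $\omega\equiv1$. It does not depend on $\alpha$, $\beta$ or $\gamma$.

\begin{theorem}\label{thm:flat}
Under the flat scheme, every outcome satisfies $\rho_A\le\alpha+G$. Hence the minimum best-response gain over all finder-blind schemes is $G$.
\end{theorem}

The proof is also in Appendix~\ref{app:red}. The flat scheme removes every advantage of power adjusting, timed release and hopping. However, FAW remains a best response, and it wastes blocks. To protect the members, we give the adversary a better option.

\subsection{A Fixed Discount}
Fix $b\in(0,1)$ and $\eta\in(0,1]$. Call the last fraction $b$ of each shift the \emph{break} and the rest the \emph{peak}. The \emph{discount scheme} uses $\omega=1$ in the peak and $\omega=1-\eta$ in the break. For $\eta=1$, the break is unpaid. If everyone mines at a constant rate, the discount changes no payment.

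Under \emph{honest hopping}, the adversary mines in the pool with full power during the peak, mines solo during the break, and submits all pPoWs and fPoWs immediately. With $\Delta=\eta b$, its stake and revenue ratio are
\begin{align}
\Ro=\frac{(1-b)\alpha}{(1-\Delta)\beta+(1-b)\alpha},\qquad \rhoo=\alpha+\Delta\beta\Ro .\label{eq:hop}
\end{align}

\begin{theorem}\label{thm:disc}
Suppose that $\rhoo<\kappa\Ro$ and
\begin{align}
\frac{\Delta\Ro}{1-\Delta}\Big(\sqrt{\kappa-\rhoo}+\sqrt{\kappa-\rhoo/\Ro}\Big)^2>\rhoo^2 .\label{eq:cond}
\end{align}
Then there is $\mu>0$ such that every outcome of the discount scheme satisfies $\rho_A\le\rhoo-\mu(\delta-1)$. The unique best response is the outcome of honest hopping,
\begin{align}
(\rho_A,\rho_P,\rho_R,\delta)=\big(\rhoo,\ \beta(1-\Delta\Ro),\ \xi,\ 1\big).
\end{align}
\end{theorem}

\begin{corollary}\label{cor:break}
Let $\eta=1$ and $\gamma<1$.
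\begin{itemize}
\item[(i)] Theorem~\ref{thm:disc} applies whenever $\alpha a/\sigma\le b\le\sigma$. If this interval is nonempty, its left endpoint gives the loss $\alpha^2\beta/\sigma$.
\item[(ii)] As $\alpha\to0$ with $\beta,\gamma$ fixed, $b$ can be chosen so that Theorem~\ref{thm:disc} applies and the loss is
\begin{align}
\Big(\frac{4\kappa}{(\sqrt\kappa+\sqrt\sigma)^2}+o(1)\Big)\,G .\label{eq:ratio}
\end{align}
\end{itemize}
\end{corollary}

The proofs are in Appendix~\ref{app:disc}. By (i), the manager does not need the exact size of the adversary, since one break length covers a whole range of sizes. For $\beta=0.1$, the factor in \eqref{eq:ratio} tends to about $1.06$ at $\gamma=0$ and $1.11$ at $\gamma=0.5$.

\begin{remark}\label{rem:partial}
The honest members are assumed to stay during the break. A small $\eta$ makes this inexpensive. Under honest hopping the pool finds more than one block per unit of weighted work, so a share in the break earns more than $1-\eta$ times its solo value. A negligible member therefore prefers to stay if each of its alternatives costs a fraction $\eta$ or more in fees or risk.
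\end{remark}

\subsection{The Exact Optimum}
A fixed discount also subsidizes a withholder with a small stake, which causes the factor in \eqref{eq:ratio}. A conditional discount avoids this. The \emph{trigger scheme} uses $\omega=1$ in the peak. In the break it uses $\omega=0$ if both of the following hold, and $\omega=1$ otherwise:
\begin{itemize}
\item the mean share rate of the pool in the peak of that shift is at least $\beta/(1-2\alpha)$;
\item no race has occurred by the end of that shift.
\end{itemize}

\begin{theorem}\label{thm:opt}
Let $\alpha,\beta,\gamma$ be any parameters of the model, and let $G<\Gamma<\beta\rb$. Under the trigger scheme with $b=\Gamma/(\beta\rb)$, the unique best response is
\begin{align}
(\rho_A,\rho_P,\rho_R,\delta)=(\alpha+\Gamma,\ \beta-\Gamma,\ \xi,\ 1),
\end{align}
and honest hopping attains it. Consequently,
\begin{align}
\inf_{\substack{\text{finder-blind}\\ \text{schemes}}}\ \max_{\substack{\text{best}\\ \text{responses}}}\ (\beta-\rho_P)=G .\label{eq:value}
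\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The range of $\Gamma$ is nonempty by \eqref{eq:Gbounds}. As $\Gamma\downarrow G$, these schemes approach the smallest gain and the smallest loss at the same time, with no waste. The trigger scheme relies on known parameters and on the absence of accidental forks. Its purpose is to determine the value \eqref{eq:value}; the fixed discount is the simpler design.

\subsection{Several Adversaries}
The deterrent can survive when other miners also hop. In this subsection there are several adversaries with hash fractions $\alpha_i$, and $a=\beta+\sum_i\alpha_i$. During a race, an honest hopper keeps its allocation; if it is mining solo, it stays on the block that was published first.

\begin{theorem}\label{thm:many}
Let $a\le\frac13$, $\gamma\le\frac12$, $\eta=1$ and
\begin{align}
\frac{9a^2}{4\beta}\max_i\alpha_i\le b\le\frac18 .\label{eq:many}
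\end{align}
Then honest hopping by all adversaries is a Nash equilibrium under the discount scheme. Adversary $i$ earns $\alpha_i(1+b\beta/a)$, and any unilateral deviation with $\delta>1$ earns strictly less.
\end{theorem}

The proof is in Appendix~\ref{app:many}. We do not claim that this equilibrium is unique.

\section{Numerical Results}\label{sec:num}
\begin{table}[t]
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{cc|ccc|c|cc|c}
\toprule
& & \multicolumn{3}{c|}{Best attack in~\cite{source}} & PPLNS, & \multicolumn{2}{c|}{Unpaid break} & Optimum\\
$\beta$ & $\gamma$ & PROP & EXP & PPLNS & bound \eqref{eq:pplns} & $b$ (\%) & loss & $G/\beta$\\
\midrule
0.05 & 0   & 17.6 & 7.4 & 2.4 & $\ge0.83$ & 0.16 & 0.080 & 0.071\\
0.05 & 0.5 & 17.6 & 7.8 & 2.8 & $\ge0.83$ & 0.30 & 0.150 & 0.130\\
0.1  & 0   & 10.7 & 1.6 & 2.3 & $\ge0.78$ & 0.25 & 0.083 & 0.074\\
0.1  & 0.5 & 10.7 & 1.6 & 2.4 & $\ge0.74$ & 0.47 & 0.157 & 0.129\\
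\bottomrule
\end{tabular}}
\caption{Relative loss $1-\rho_P/\beta$ (\%) of the honest members for $\alpha=0.05$. PPLNS uses $W=2$ and EXP uses decay rate $2$. Each listed break length $b$ satisfies the conditions of Theorem~\ref{thm:disc}.}
\label{tab:loss}
\end{table}

Table~\ref{tab:loss} evaluates our formulas at the parameters used in~\cite{source}. For PROP, EXP and PPLNS we take the more profitable of T-PAW and PAH as reported there. We convert its reported gain and $\delta$ into a loss through \eqref{eq:waste}, which is an equality for both attacks. These three columns inherit the rounding of~\cite{source} and describe specific attacks. The other loss columns concern best responses over all strategies.

\emph{Gain and loss rank the schemes differently:} For $(\beta,\gamma)=(0.1,0)$, the best reported attack raises the adversary's income by $3.252\%$ under EXP and by $0.177\%$ under PPLNS. Yet it costs the members less under EXP, because there the adversary hops instead of withholding.

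\emph{Effect of the break:} With shifts of one day, the listed breaks last between $2.3$ and $6.8$ minutes. The resulting loss is at least $15$ times smaller than that of T-PAW under PPLNS, and within $25\%$ of the optimum. The adversary also gains less than it does with T-PAW under PPLNS.

\emph{A partial discount:} For $(\alpha,\beta,\gamma)=(0.05,0.05,0)$, a discount of $\eta=1\%$ during a quarter of each shift satisfies Theorem~\ref{thm:disc}. The members then lose $0.107\%$ of their income.

\section{Conclusion}
For a single pool, the static FAW gain $G$ is both the least that a finder-blind scheme can concede and the infimum of what its members must lose. PPLNS forces the adversary to collect its gain by wasting blocks, which multiplies the loss. A slightly hoppable scheme lets it collect nearly the same minimum gain without waste.

These results assume constant honest hashpower, fluid shares and one-block forks. They exclude selfish mining, and they do not stop a saboteur who accepts a loss. The schemes also draw the adversary's full power into the pool during the peak, which increases concentration. The main open problem is the case of several pools, which would compete for the same hoppers.

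\appendices

\section{Proofs of the Lower Bounds}\label{app:lower}
Throughout the appendices, $O(1)$ is bounded uniformly in $t$ and in the strategy. The inequalities that we prove for limit points are closed conditions, so they extend to all outcomes.

\subsection{Proof of Lemma~\ref{lem:waste}}
Call an adversarial fPoW \emph{late} if it is still held when the next block is found, whoever finds that block. Let $H$ and $F$ be the expected numbers of late fPoWs and of races by regular time $t$.

Blocks arrive at rate $1$, so $H$ is also the expected time during which a fPoW is held. Outside blocks arrive at rate $\xi$, so $0\le F\le\xi H$. We have $F=\xi H$ if the adversary starts a race at every opportunity. Also, $H\le\alpha t$.

Each late fPoW removes exactly one block from the canonical chain: either itself or the outside block that it defeats. Each race adds one block, which is an outside block with probability $\xi$. Each race orphans an outside block with probability $c$. At most one fPoW is undecided at time $t$. Hence, up to $O(1)$,
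\begin{align}
\E[B_O]&=t+F,\qquad \E[B_C]=t+F-H,\label{eq:count}\\
\E[B_R]&=\xi t+\xi F-cF .
\end{align}
Up to $O(1)$, this gives $\E[B_O]-\E[B_C]=H$ and
\begin{align}
\E[B_R]-\xi\E[B_C]=\xi H-cF\in[\sigma H,\xi H].
\end{align}
Divide by $\E[B_C]\ge t/2-O(1)$ and use $\rho_A+\rho_P+\rho_R=1$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
Consider FAW with power $x$. By \eqref{eq:blind}, the adversary receives the fraction $r=x/(\beta+x)$ of every canonical pool block under every finder-blind scheme. A race pays it $cr+(\alpha-x)+(\beta+x)r=cr+\alpha$ on average. Since $H=xt+O(1)$ and $F=\xi H$, up to $O(1)$ we have
\begin{align}
\E[B_A]&=\big(\alpha-x+\beta r+\xi x(cr+\alpha)\big)t,\\
\E[B_C]&=(1-ax)t .
\end{align}
With $\beta r-x=-xr$, this yields $\rho_A-\alpha=x(\alpha-\kappa r)/(1-ax)$. A best response therefore gains at least $G$, and \eqref{eq:waste} bounds the loss.

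Write $x=\beta r/(1-r)$. The choice $r=\alpha/(2\kappa)\le\rb$ gives the lower bound in \eqref{eq:Gbounds}. The gain is positive only for $r<\alpha/\kappa$, so
\begin{align}
G\le\frac{\alpha^2\beta}{4\kappa(1-\alpha/\kappa)(1-a\alpha)},
\end{align}
which gives the asymptotic formula. Finally, $\kappa\ge a$ implies $x(\alpha-\kappa r)\le x(\alpha-ar)=\beta r(\alpha-x)$. Since $\alpha-x\le\alpha(1-ax)$, we get $G\le\alpha\beta\rb$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:pplns}}
Let $T$ be the real time at which the regular clock reaches $t$. Races have mean length $1$, so $\E[T]=t+F$. Apart from the vanishing remaining mass, a pool block published at real time $u$ pays the adversary
\begin{align}
K(u)=\int_0^uk\big(y(u)-y(v)\big)s(v)\,dv\le1 .
\end{align}
The remaining mass contributes $o(t)$ in total, because $y(u)\ge\beta u$.

Exchanging the order of integration and using $\int k=1$ gives $\int_0^TK(\beta+s)\,du\le\int_0^Ts\,du$. Adding $K(x-s)\le x-s$ gives
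\begin{align}
\int_0^TK(u)\big(\beta+x(u)\big)du\le\int_0^Tx(u)\,du .
\end{align}
Pool blocks are found at rate $\beta+x$ and solo blocks at rate $\alpha-x$. Thus, if every pool block paid $K$ at the moment of its discovery, the adversary's total expected reward would be at most $\alpha\E[T]$.

Since $k$ is non-increasing, $K(u+h)\le K(u)+\alpha k(0)h$. Holding a fPoW for a time $h$ therefore adds at most $\alpha k(0)h$ to its payment, and a lost fPoW pays nothing. The holding intervals are disjoint and have expected total length $H$. Hence
\begin{align}
\E[B_A]\le\alpha(t+F)+\alpha k(0)H+o(t).
\end{align}
By \eqref{eq:count}, $\rho_A\le\alpha\delta+\alpha k(0)(\delta-1)$, which is the first claim. Combining it with \eqref{eq:waste} and Theorem~\ref{thm:lower} gives \eqref{eq:pplns}.\hfill$\blacksquare$

\section{The Reduction and the Flat Scheme}\label{app:red}

\begin{lemma}\label{lem:rearr}
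Let $g:[0,\rb]\to[0,1]$ be non-increasing and $\psi:[0,\rb]\to[0,\infty)$ non-decreasing. For any sequence $(R_n)$ in $[0,\rb]$ and any finite interval $I$ of indices,
\begin{align}
\sum_{n\in I}g(R_n)\psi(R_{n+1})\ge\sum_{n\in I}g(R_n)\psi(R_n)-\psi(\rb).
\end{align}
\end{lemma}

\begin{Proof}
The rearrangement inequality~\cite[Ch.~X]{hlp} states that oppositely ordered finite sequences $(u_n)$, $(v_n)$ satisfy $\sum u_nv_{\pi(n)}\ge\sum u_nv_n$ for every permutation $\pi$. Apply it to $u_n=g(R_n)$, $v_n=\psi(R_n)$ and the cyclic shift of $I$. The cyclic sum differs from the left side only in its last term, and by at most $\psi(\rb)$.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:red}}
Set $R_0=\rb$. We linearize the revenue ratio, as is standard for selfish mining~\cite{ssz}, and bound
\begin{align}
J(t)=\E[B_A]-\rho\,\E[B_C]+\mu H .
\end{align}
It suffices to take $t=N\tau$, since a partial shift contributes $O(1)$.

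\emph{Step 1, charging the blocks:} We charge each block found in regular time with its contribution to $J$. In shift $n$, an outside block is charged $-\rho$, a solo block $1-\rho$, and an honest pool block at most $R_n-\rho$. An outside block keeps its charge even if it is orphaned, because exactly one block at its height becomes canonical. All other effects of a race are charged to the fPoW that starts it.

Consider an adversarial fPoW found in shift $n$. For $n\ge1$, the table with stake $R_n$ has been in force since its parent was published. By (S1), the fPoW therefore pays the adversary at most $R_n$, whenever it is released. For $n=0$ this holds because $R_0=\rb$. If the fPoW is submitted before the next block is found, its charge is at most $R_n-\rho$.

Otherwise the fPoW is late and is charged $\mu$. Whatever the allocation, the block that makes it late is an outside block with probability $\xi$, and only then can a race start. A race has mean length $1$. By (S2), the block that ends it pays the adversary at the rate
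\begin{align}
\alpha-x+(\beta+x)\frac{s}{\beta+s}\le\alpha .\label{eq:race}
\end{align}
That block is canonical, and the released fPoW wins with probability $c$. A race therefore adds at most $cR_n+\alpha-\rho=cR_n-\Gamma$ in expectation. In all, the expected charge of the fPoW, given the history at its discovery, is at most $m(R_n)$.

\emph{Step 2, summing over shifts:} The four kinds of blocks have intensities $\xi$, $\alpha-x$, $\beta$ and $x$. The stake $R_n$ is known when shift $n$ begins. The charges thus accrue at an expected rate of at most
\begin{align}
&-\rho\xi+(\alpha-x)(1-\rho)+\beta(R_n-\rho)+x\,m(R_n)\nonumber\\
&\qquad=-\Gamma+\beta R_n-g(R_n)\,x .
\end{align}
The undecided fPoW at time $t$ contributes $O(1)$, so
\begin{align}
J(t)\le\tau\,\E\sum_{n<N}\big(-\Gamma+\beta R_n-g(R_n)\bar x_n\big)+O(1).\label{eq:sum}
\end{align}

\emph{Step 3, rearrangement:} The function $g$ is non-increasing and at most $1$. It is non-negative, since $1-R\ge0$ and
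\begin{align}
1-\rho-\mu-\xi(cR-\Gamma)^+\ge\xi-\mu-\xi\rb\ge0 .
\end{align}
Insert $\bar x_n\ge\psi(R_{n+1})$ in \eqref{eq:sum} and apply Lemma~\ref{lem:rearr} to each sample path. This gives
\begin{align}
J(t)\le\tau\,\E\sum_{n<N}\Phi(R_n)+O(1)\le O(1).
\end{align}
Dividing by $\E[B_C]$ and using \eqref{eq:count} proves \eqref{eq:red}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:flat}}
Let $X(R)=\beta R/(1-R)$, which maps $[0,\rb]$ onto $[0,\alpha]$. If $\omega\equiv1$ in shift $n$, the mean of $s$ over that shift is $X(R_{n+1})$. Hence $X$ is a cost function of the flat scheme.

\begin{lemma}\label{lem:flat}
If $\psi=X$, $G\le\Gamma\le\beta$ and $0\le\mu\le\Gamma-G$, then $\Phi\le0$ on $[0,\rb]$.
\end{lemma}

\begin{Proof}
Write $X=X(R)$. Since $\beta R=X(1-R)$, we have $\Phi(R)=-\Gamma+X\,(m(R)+\rho-R)$. First let $\mu=0$. There are three cases.

If $m(R)=R-\rho$, then $\Phi(R)=-\Gamma$.

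If $m(R)=\xi(cR-\Gamma)$, then \eqref{eq:G} gives
\begin{align}
\Phi(R)&=X(\alpha-\kappa R)-\Gamma(1-aX)\nonumber\\
&\le-(\Gamma-G)(1-aX).
\end{align}

Otherwise $m(R)=0$ and $cR<\Gamma$. Using $\rho-R\le\rho(1-R)$, $\beta\le c$ and $\rho<\frac12$, we get $X(\rho-R)\le\rho\beta R\le\Gamma/2$.

In each case $\Phi(R)\le-(\Gamma-G)/2$. A positive $\mu$ raises $\Phi$ by at most $\mu\alpha\le(\Gamma-G)/2$.
\end{Proof}

Apply Theorem~\ref{thm:red} with $\Gamma=G$ and $\mu=0$. The matching lower bound is Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\section{Analysis of the Discount Scheme}\label{app:disc}

\begin{lemma}\label{lem:quad}
Let $\kappa,d>0$, $0<\Ro<1$ and $0<\rho<\kappa\Ro$ be real numbers such that
\begin{align}
d\Ro\Big(\sqrt{\kappa-\rho}+\sqrt{\kappa-\rho/\Ro}\Big)^2>\rho^2 .\label{eq:quadcond}
\end{align}
Then, for all sufficiently small $\mu>0$ and all $R\in[0,\Ro]$,
\begin{align}
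\frac{R}{1-R}\,(\rho+\mu-\kappa R)^+\le d\,(\Ro-R).\label{eq:quad}
\end{align}
Condition \eqref{eq:quadcond} holds in particular if $4d(\kappa\Ro-\rho)>\rho^2$.
\end{lemma}

\begin{Proof}
For small $\mu$, the hypotheses also hold for $\rho'=\rho+\mu$. Put $P=\sqrt{\kappa-\rho'}$, $Q=\sqrt{\kappa-\rho'/\Ro}$ and $u=R/(1-R)$. Then
\begin{align}
\frac{R(\rho'-\kappa R)}{(1-R)^2}&=\rho'u-P^2u^2,\\
\frac{\Ro-R}{1-R}&=\Ro\Big(1-\frac{P^2-Q^2}{\rho'}\,u\Big)\ge0 .
\end{align}
Using $d\Ro\ge\rho'^2/(P+Q)^2$, we obtain
\begin{align}
d\,\frac{\Ro-R}{1-R}-\frac{R(\rho'-\kappa R)}{(1-R)^2}\ge\Big(\frac{\rho'}{P+Q}-Pu\Big)^2\ge0 .
\end{align}
Multiply by $1-R$. This proves \eqref{eq:quad}, whose right side is non-negative. The last claim follows from $\kappa-\rho\ge\kappa-\rho/\Ro$.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:disc}}
Let $d=\Delta/(1-\Delta)$ and $z(R)=(1-\Delta)X(R)$. Then $z_*=z(\Ro)=(1-b)\alpha$.

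\emph{Honest hopping:} Every table has stake $\Ro$ and every block is canonical. The adversary earns at the rate
\begin{align}
b\alpha+\Ro(\beta+z_*)=\alpha+\beta\Ro-(1-\Ro)z_*=\rhoo .
\end{align}

\emph{A cost function:} Under any strategy, let $\tau w_1$ and $\tau w_2$ be the blockwork submitted by the adversary in the peak and the break of shift $n$. Then $z(R_{n+1})=w_1+(1-\eta)w_2$ and $w_1\le z_*$. Since $\Delta\le\eta$, we have $d(1-\eta)\le\eta$, and hence $d\,(z(R_{n+1})-z_*)^+\le\eta w_2$. Since $\bar x_n\ge w_1+w_2$, the function
\begin{align}
\psi(R)=z(R)+d\,\big(z(R)-z_*\big)^+
\end{align}
is a cost function.

\emph{The bound on $\Phi$:} Take $\rho=\rhoo$, so that $\Gamma=\Delta\beta\Ro$. From \eqref{eq:m}, $m(R)+\rho-R\le(\rho+\mu-\kappa R)^+$. Therefore
\begin{align}
\Phi(R)\le{}&\Delta\beta(R-\Ro)-d(1-R)\big(z(R)-z_*\big)^+\nonumber\\
&+\psi(R)\,(\rho+\mu-\kappa R)^+ .\label{eq:Phidisc}
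\end{align}
Choose $\mu>0$ so small that \eqref{eq:quad} holds, $\rho+\mu\le\kappa\Ro$ and $\mu\le\xi(1-\rb)$.

For $R\le\Ro$, the middle term of \eqref{eq:Phidisc} vanishes. By \eqref{eq:quad}, the last term is at most $(1-\Delta)\beta d(\Ro-R)=\Delta\beta(\Ro-R)$. Hence $\Phi(R)\le0$.

For $R>\Ro$, the last term vanishes, and
\begin{align}
d(1-R)\big(z(R)-z_*\big)=\frac{\Delta\beta(R-\Ro)}{1-\Ro}\ge\Delta\beta(R-\Ro).
\end{align}
Again $\Phi(R)\le0$.

Theorem~\ref{thm:red} now gives $\rho_A\le\rhoo-\mu(\delta-1)$. A best response must therefore have $\rho_A=\rhoo$ and $\delta=1$. Lemma~\ref{lem:waste} then gives $\rho_R=\xi$, which determines $\rho_P$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:break}}
For $\eta=1$ we have $d=b/(1-b)$, $\Ro=\rb$ and $\rhoo=\rb(a+b\beta)\le\alpha(1+b)$. Also, $\kappa\Ro-\rhoo=\rb(\sigma-b\beta)$, and the loss is $b\beta\rb$.

For (i), $b\le\sigma$ and $\beta<\frac12$ give $\sigma-b\beta>\sigma/2$. Hence
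\begin{align}
4d(\kappa\Ro-\rhoo)>\frac{2b\sigma\rb}{1-b}\ge\frac{2\alpha^2}{1-b}\ge\alpha^2(1+b)^2\ge\rhoo^2 ,
\end{align}
and the last claim of Lemma~\ref{lem:quad} gives \eqref{eq:cond}.

For (ii), fix $\epsilon>0$ and take $b=(1+\epsilon)\alpha a/(\sqrt\kappa+\sqrt\sigma)^2$. As $\alpha\to0$, we eventually have $b\beta<\sigma$. The left side of \eqref{eq:cond} is $(1+\epsilon+o(1))\alpha^2$ and the right side is $(1+o(1))\alpha^2$. Thus Theorem~\ref{thm:disc} applies for small $\alpha$, with loss $(1+\epsilon)\alpha^2\beta/(\sqrt\kappa+\sqrt\sigma)^2$. Let $\epsilon$ tend to zero slowly with $\alpha$, and compare with Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\section{Analysis of the Trigger Scheme}\label{app:opt}
We prove Theorem~\ref{thm:opt}. Let $\rho=\alpha+\Gamma$. Since $\Gamma<\beta\rb<\alpha$ and $a<\frac12$, we have $\rho<2\alpha<\rb$.

Under honest hopping there are no races, and the share rate in the peak is $a=\beta/(1-\rb)>\beta/(1-2\alpha)$. Every break is then unpaid. By \eqref{eq:hop}, the adversary earns $\alpha+b\beta\rb=\rho$.

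For the converse, fix any strategy and let
\begin{align}
\mu=\min\{\Gamma-G,\ 2\alpha-\rho,\ \xi(1-\rb)\}>0 .
\end{align}
Let $n^*\le\infty$ be the shift in which the first race starts. Whether $n\le n^*$ is known when shift $n$ begins.

\emph{Charging:} We repeat Steps~1 and~2 of the proof of Theorem~\ref{thm:red}, with one change. For fPoWs found in shifts $n\le n^*$, we count their races separately. These races are the first race and those caused by fPoWs found after it in shift $n^*$. Their expected number is at most $1+\tau$, and each adds at most $2$ to $B_A-\rho B_C$. They therefore contribute $O(1)$ to $J(t)$.

Without its race, such a fPoW has a charge of at most $m_0(R_n)$, where $m_0(R)=\max\{R-\rho,\mu\}$. Hence \eqref{eq:sum} holds with $g$ replaced by $g_0=1-\rho-m_0$ in the terms with $n\le n^*$. The function $g_0$ is non-increasing and $g\le g_0\le1$.

\emph{Shifts $n>n^*$:} Here $\omega\equiv1$, so $\bar x_n\ge X(R_{n+1})$. By Lemmas~\ref{lem:rearr} and~\ref{lem:flat}, the sum of these terms is at most $O(1)$ on every sample path.

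\emph{Shifts $n\le n^*$:} If the break is paid, then $\bar x_n\ge X(R_{n+1})$. If it is unpaid, then $R_{n+1}\ge2\alpha$ and $\bar x_n\ge(1-b)X(R_{n+1})$. In both cases $\bar x_n\ge\psi_0(R_{n+1})$ for the non-decreasing function
\begin{align}
\psi_0(R)=\min\big\{X(R),\ (1-b)X(\max\{R,2\alpha\})\big\}.
\end{align}
We claim that $\Phi_0(R)=-\Gamma+\beta R-g_0(R)\psi_0(R)\le0$ on $[0,\rb]$. If $\psi_0(R)=X(R)$, this follows from $g_0\ge g$ and Lemma~\ref{lem:flat}. Otherwise, let $R'=\max\{R,2\alpha\}\le\rb$. The choice of $\mu$ gives $g_0(R)\ge g_0(R')=1-R'$, so
\begin{align}
\Phi_0(R)\le-\Gamma+\beta R'-(1-b)\beta R'\le-\Gamma+b\beta\rb=0 .
\end{align}
By Lemma~\ref{lem:rearr}, the sum of these terms is also at most $O(1)$.

Thus $J(t)\le O(1)$, and every outcome satisfies $\rho_A+\mu(\delta-1)\le\rho$. A best response has $\rho_A=\rho$ and $\delta=1$, and Lemma~\ref{lem:waste} gives $\rho_R=\xi$. Letting $\Gamma\downarrow G$ and using Theorem~\ref{thm:lower} proves \eqref{eq:value}.\hfill$\blacksquare$

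\section{Equilibrium with Several Adversaries}\label{app:many}
We prove Theorem~\ref{thm:many}. Fix adversary $i$ and let all other adversaries hop honestly. The power of the other miners in the pool is $a-\alpha_i$ in the peak and $\beta$ in the break. Their weighted work per unit time is $\beta_w=(1-b)(a-\alpha_i)$, and their mean block rate is $\beta_w+b\beta$.

The stake of $i$ in any table is at most $\Ro=\alpha_i/a$, and $\psi(R)=\beta_wR/(1-R)$ is a cost function on $[0,\Ro]$. Rule (S1) still selects the smallest stake, because $\beta_w$ is the same in every shift. Honest hopping earns
\begin{align}
\rho=\alpha_i+b\beta\Ro=\Ro(a+b\beta)\le\tfrac38\Ro .
\end{align}

We follow the proof of Theorem~\ref{thm:red} and absorb shift $0$ into the $O(1)$ term. Let $\xi'$ be the power of the other miners outside the pool at the moment a fPoW becomes late. A race is possible with probability $\xi'$. Since $\gamma\le\frac12$, the fPoW wins it with probability at most $1-\xi'/2$. The product of these probabilities is at most $\frac12$. As in \eqref{eq:race}, the block that ends the race pays $i$ at most $\alpha_i\le\rho$ in expectation. We may therefore use
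\begin{align}
m(R)=\max\{R-\rho,\ \mu+R/2\}.
\end{align}
For $\mu\le\frac18$, the function $g=1-\rho-m$ is non-increasing with values in $[0,1]$. Steps~2 and~3 then apply with
\begin{align}
\Phi(R)&=\alpha_i-\rho+(\beta_w+b\beta)R-g(R)\psi(R)\nonumber\\
&=b\beta(R-\Ro)+\frac{\beta_wR}{1-R}\Big(\rho+\mu-\frac R2\Big)^+ .
\end{align}
We use Lemma~\ref{lem:quad} with $\kappa=\frac12$ and $d=b\beta/\beta_w$. By \eqref{eq:many},
\begin{align}
4d\Big(\frac{\Ro}{2}-\rho\Big)&\ge\frac{d\Ro}{2}>\frac{b\beta\alpha_i}{2(1-b)a^2}\nonumber\\
&\ge\frac{9\alpha_i^2}{8(1-b)}\ge\alpha_i^2(1+b)^2\ge\rho^2 .
\end{align}
Hence $\Phi\le0$ on $[0,\Ro]$ for some $\mu>0$. Every deviation of $i$ therefore earns at most $\rho-\mu(\delta-1)$.\hfill$\blacksquare$

\end{document}
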